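# A Short Proof of Efficient No-regret Multiagent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee and Peng augment a no-regret algorithm so that it needs only its own realized payoffs. They state that, with high probability and in polynomial time, its average payoff approaches (1) the best response value against stationary opponents, (2) the asymptotically optimal value against converging opponents, and (3) an opponent dependent minimax value against arbitrary opponents. We derive all three guarantees from one inequality. Its proof applies Markov's inequality once and uses $\ln y\ge 1-1/y$. It needs no concentration theorem, variance estimate or Taylor expansion. Guarantees (1) and (3) follow on larger parameter ranges than originally stated. Guarantee (2) is false as printed, because its hypothesis omits the cost of exploration. We prove it under a nearly optimal condition that is weaker than the one the original argument needs.

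## Introduction

An agent in a repeated game may know neither the payoff matrix nor the actions of the other agents. It must then judge all of its actions from the reward of the one it plays. (Banerjee & Peng 2005) study a class of such learners, called NoRA, obtained by adding exploration and reward estimation to a no-regret algorithm. Their main result, stated as three theorems, is that the average actual payoff of a NoRA learner is

**Property 1:** nearly the best response value, if the opponents are stationary,

**Property 2:** nearly the best asymptotic value, if the opponents converge, and

**Property 3:** nearly the opponent dependent minimax value or better, whatever the opponents do.

Each property is to hold with probability $1-\delta$ after polynomially many rounds. The polynomial involves $\ln(1/\delta)$ and $k\ln k$, where $k$ is the number of the learner's actions, but not the number of players.

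The original proof has two probabilistic stages. The first compares estimated rewards with the rewards that each action would actually have earned, using Lemma 5.1 of (Auer *et al.* 1998). The second compares those rewards with their expectations. It uses Azuma's inequality for Property 1 and further exponential supermartingales for Properties 2 and 3. The number of rounds is then extracted from a quadratic.

We compare the estimates directly with the expected payoffs, so the second stage disappears. For the one remaining comparison we use a product whose mean is exactly one. This requires only that the estimates be nonnegative, bounded and unbiased. The type of opponent then enters through a deterministic inequality, and the number of rounds is explicit. No lemma from earlier work is used.

## Multiagent Reinforcement Learning

The learner has actions $A=\{1,\dots,k\}$, with $k\ge2$, and its opponents have a finite set $B$ of joint actions. The learner's payoffs are $R(i,b)\in[0,r]$, where $r>0$ is the $r_{\max}$ of Banerjee and Peng. For mixed policies $\boldsymbol\pi\in\Delta(A)$ and $\boldsymbol\rho\in\Delta(B)$, let

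$$V(\boldsymbol\pi,\boldsymbol\rho)=\sum_{i,b}\pi_i\,\rho_b\,R(i,b).$$

We write $V(i,\boldsymbol\rho)$ when the learner plays the pure action $i$.

In round $t$ the learner and the opponents select policies $\hat{\boldsymbol\pi}^t$ and $\boldsymbol\rho^t$, which may depend on the whole past. Given the past and these policies, actions $j_t\sim\hat{\boldsymbol\pi}^t$ and $b_t\sim\boldsymbol\rho^t$ are drawn independently. We denote the corresponding conditional expectation by $E_t$. The learner observes only $x_t=R(j_t,b_t)$.

**Definition 1** *The expected payoff of action $i$ in round $t$ is $\mu_i^t=V(i,\boldsymbol\rho^t)$. After $T$ rounds, the average actual payoff and the hindsight value are*

$$\bar x_T=\frac1T\sum_{t=1}^T x_t,\qquad v_T=\max_{i\in A}\frac1T\sum_{t=1}^T\mu_i^t .$$

Note that $0\le v_T\le r$, and that $v_T$ may be random.

## Related Work

The augmentation comes from **Exp3** (Auer *et al.* 1998). (Hartline 2026) gives a recent account of it for a general base algorithm, with a guarantee in expectation.

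Two standard tools could shorten the high probability analysis. One is the Azuma–Hoeffding inequality, applied directly to the estimation errors. This rests on Hoeffding's lemma, and gives a factor $k/\gamma$ where we obtain $\sqrt{k/\gamma}$, with $\gamma$ the exploration probability. The other is a variance-sensitive bound, as in (Freedman 1975) or the analysis of **Exp3.P** in (Bubeck & Cesa-Bianchi 2012). This recovers the better factor, but needs a second moment computation and a second order bound on the exponential. Our proof obtains the better factor without any of these steps.

The closest technique is that of (Audibert & Bubeck 2010). They obtain high probability bounds by giving their algorithms the biased estimate $-\lambda^{-1}\ln(1-\lambda\hat x)$ in place of the unbiased estimate $\hat x$. The factor $1-\lambda\hat x$ below is theirs. (Neu 2015) has a similarly elementary argument for another biased estimate. Those results concern learners whose estimates differ from NoRA's. We use the factor only in the analysis and leave the learner unchanged.

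Dividing positive factors by their conditional means is a classical way to make a martingale. Related products of importance-weighted rewards appear in off-policy evaluation (Karampatziakis, Mineiro, & Ramdas 2021; Sakhi *et al.* 2024). The resulting tail estimate is of the known multiplicative Azuma type (Kuszmaul & Qi 2021). Our contribution is the short, complete derivation of the NoRA guarantees and the correction of the second one.

## The Augmented No-regret Algorithm

Fix $\gamma\in(0,1)$. In round $t$ the base algorithm proposes $\boldsymbol\pi^t\in\Delta(A)$. A NoRA learner samples its action from $\hat{\boldsymbol\pi}^t$ and reports the vector $\hat{\mathbf x}^t$ to the base algorithm, where

$$\hat\pi_i^t=(1-\gamma)\pi_i^t+\frac\gamma k,\qquad 
\hat x_i^t=\begin{cases}x_t/\hat\pi_i^t&\text{if } i=j_t,\\ 0&\text{otherwise.}\end{cases}$$

The base algorithm is assumed to have regret at most $p\sqrt T+q$, with $p>0$, on the vectors it receives:

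$$\sum_{t=1}^T\boldsymbol\pi^t\cdot\hat{\mathbf x}^t\ \ge\ \max_i\sum_{t=1}^T\hat x_i^t-(p\sqrt T+q).\tag{1}$$

This is the assumption that defines the class in (Banerjee & Peng 2005). As they do, we treat $\gamma$ as a constant and $p,q$ as polynomially bounded in $k$ and $r$ when calling a bound polynomial. The values of $p$ and $q$ may depend on $\gamma$.

Three facts are immediate from the definitions:

$$0\le\hat x_i^t\le\frac{kr}{\gamma},\qquad E_t[\hat x_i^t]=\mu_i^t,\qquad x_t=\hat{\boldsymbol\pi}^t\cdot\hat{\mathbf x}^t\ge(1-\gamma)\,\boldsymbol\pi^t\cdot\hat{\mathbf x}^t.\tag{2}$$

For the rest of the paper fix $\delta\in(0,1)$, and put

$$L=\ln(k/\delta),\qquad C=2r\sqrt{kL/\gamma}+p+\max(q,0).$$

Thus $C^2$ is bounded by a polynomial in $(\ln(1/\delta),r,k\ln k)$ that does not depend on the number of opponents.

**Proposition 1** *Against any opponents and for any $T\ge1$, with probability at least $1-\delta$ a NoRA learner has*

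$$\bar x_T\ \ge\ (1-\gamma)\Big(v_T-\frac{C}{\sqrt T}\Big).\tag{3}$$

**Proof :** Let $\beta=\sqrt{kL/(\gamma T)}$. We may assume $\beta<1$, since otherwise the right side of (3) is negative. Let $\lambda=\beta\gamma/(kr)$. Then $L/\lambda=\beta rT$, and by (2) both $\lambda\hat x_i^t$ and $\lambda\mu_i^t$ lie in $[0,\beta]$. Define

$$M_i=\prod_{t=1}^T\frac{1-\lambda\hat x_i^t}{1-\lambda\mu_i^t}.$$

Each factor is positive and has conditional mean one, so $E[M_i]=1$. By Markov's inequality, $\sum_i M_i\le k/\delta$ with probability at least $1-\delta$.

On this event, apply $\ln y\ge1-1/y$ to each factor. For every $i$ we get

$$\beta rT\ \ge\ \frac{\ln M_i}{\lambda}\ \ge\ \sum_t\frac{\mu_i^t-\hat x_i^t}{1-\lambda\hat x_i^t}\ \ge\ \sum_t\mu_i^t-\frac1{1-\beta}\sum_t\hat x_i^t ,$$

where the last step holds because the denominators lie in $[1-\beta,1]$. Since $\sum_t\mu_i^t\le rT$, it follows that

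$$\sum_t\hat x_i^t\ \ge\ (1-\beta)\Big(\sum_t\mu_i^t-\beta rT\Big)\ \ge\ \sum_t\mu_i^t-2\beta rT .$$

Now (2) and (1) give

$$\frac{1}{1-\gamma}\sum_t x_t\ \ge\ \sum_t\boldsymbol\pi^t\cdot\hat{\mathbf x}^t\ \ge\ Tv_T-2\beta rT-p\sqrt T-q\ \ge\ Tv_T-C\sqrt T .\qquad\blacksquare$$

To prove the three guarantees, it remains only to bound $v_T$ from below.

## (Eventually) Stationary Opponents

Suppose that $\boldsymbol\rho^t=\boldsymbol\rho$ for all $t$, and let $V_{BR}=\max_iV(i,\boldsymbol\rho)$ be the best response value.

**Theorem 1** *Let $\epsilon>\gamma r$ and $T_0=C^2/(\epsilon-\gamma r)^2$. For each $T\ge T_0$, a NoRA learner facing stationary opponents has $\bar x_T\ge V_{BR}-\epsilon$ with probability at least $1-\delta$.*

**Proof :** For $T\ge T_0$, inequality (3) gives

$$\bar x_T\ \ge\ v_T-\gamma r-C/\sqrt T\ \ge\ v_T-\epsilon,\tag{4}$$

and here $v_T=V_{BR}$. ∎

The original Theorem 1 assumes $\epsilon>2\gamma r/(\gamma+1/2)$. This implies $\gamma r<3\epsilon/4$, so on that whole range

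$$T_0\le16\,C^2/\epsilon^2 .$$

This is polynomial in $(1/\epsilon,\ln(1/\delta),r,k\ln k)$, as required.

If the opponents are stationary only after round $t_0$, the theorem holds with $C+r\sqrt{t_0}$ in place of $C$. This follows from Theorem 2 below with $N_\epsilon=\{\boldsymbol\rho\}$.

## Converging Opponents

For converging opponents and $\epsilon>0$, we are given a time $t_\epsilon$ and a set $N_\epsilon\subseteq\Delta(B)$ of diameter at most $\epsilon$ that contains $\boldsymbol\rho^t$ for all $t>t_\epsilon$. The learner need not know either. Define

$$V_{\max}=\sup_{i\in A,\ \boldsymbol\rho\in N_\epsilon}V(i,\boldsymbol\rho),\qquad 
d=\sup_{i\in A,\ \boldsymbol\rho,\boldsymbol\rho'\in N_\epsilon}\big(V(i,\boldsymbol\rho)-V(i,\boldsymbol\rho')\big).$$

Banerjee and Peng leave the norm unspecified, and use it to bound the variation in payoff by $r\epsilon$. We take the $\ell_1$ norm. It gives $d\le r\epsilon/2$, because

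$$V(i,\boldsymbol\rho)-V(i,\boldsymbol\rho')=\sum_b\big(R(i,b)-r/2\big)(\rho_b-\rho'_b).$$

The theorem itself is stated in terms of $d$, so it holds for any norm.

**Theorem 2** *Suppose that $s=\alpha-\gamma V_{\max}-(1-\gamma)d$ is positive, and let $T_0=(C+r\sqrt{t_\epsilon})^2/s^2$. For each $T\ge T_0$, a NoRA learner facing converging opponents has $\bar x_T\ge V_{\max}-\alpha$ with probability at least $1-\delta$.*

**Proof :** Take any $i\in A$ and $\boldsymbol\rho\in N_\epsilon$. The inequality $\mu_i^t\ge V(i,\boldsymbol\rho)-d$ holds for $t>t_\epsilon$, and fails by at most $r$ in each earlier round. The earlier rounds make up a fraction $\min(1,t_\epsilon/T)\le\sqrt{t_\epsilon/T}$ of the total. Averaging over $t$ and taking the supremum over $i$ and $\boldsymbol\rho$ gives

$$v_T\ge V_{\max}-d-r\sqrt{t_\epsilon/T}.$$

For $T\ge T_0$, inequality (3) therefore gives $\bar x_T\ge(1-\gamma)(V_{\max}-d)-s=V_{\max}-\alpha$. ∎

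**The printed statement needs a correction.** The original Theorem 2 allows every $\alpha>0$, provided that $\epsilon<\alpha/(r(1-3\gamma))$. The following example shows that a lower bound on $\alpha$ is unavoidable.

Let $B=\{1,2\}$ and $R(1,1)=r$, with all other payoffs zero. Given $0\le d\le V_{\max}\le r$, let $N_\epsilon$ consist of the policies with $V_{\max}-d\le r\rho_1\le V_{\max}$. Let the opponents always play the one with $r\rho_1=V_{\max}-d$. The learner plays action 1 with probability at most $1-\gamma+\gamma/k$, so for every $T$,

$$E[\bar x_T]\le(1-\gamma+\gamma/k)(V_{\max}-d).$$

The claimed guarantee would give $E[\bar x_T]\ge(1-\delta)(V_{\max}-\alpha)$. It can therefore hold for every $\delta$ only if

$$\alpha\ \ge\ \gamma V_{\max}+(1-\gamma)d-\frac\gamma k(V_{\max}-d).$$

So the threshold in our Theorem 2 is within $\gamma r/k$ of the best possible. In the case $d=0$, $V_{\max}=r$, the opponents satisfy the convergence hypothesis for every $\epsilon>0$, yet $\alpha\ge\gamma r/2$ is necessary. This refutes the printed statement.

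**The range of the original argument is covered.** That argument needs $\gamma<1/3$ and a positive leading coefficient in its quadratic. The latter condition is

$$\alpha>3\gamma V_{\max}+(1-3\gamma)r\epsilon,\tag{5}$$

and the printed hypothesis drops the first term on the right.

Assume (5) and $\gamma<1/3$. If $V_{\max}\le\alpha$, the guarantee is trivial because payoffs are nonnegative. Otherwise, since the right side of (5) is a convex combination of $V_{\max}$ and $r\epsilon$, we have $r\epsilon<\alpha$. Thus $d<\alpha/2$. Also $\gamma V_{\max}<\alpha/3$ by (5). Hence $s>\alpha/6$, and

$$T_0\le36\,(C+r\sqrt{t_\epsilon})^2/\alpha^2 .$$

This is polynomial in $(1/\alpha,t_\epsilon,\ln(1/\delta),r,k\ln k)$, as required.

## Arbitrary Opponents

The opponent dependent minimax value restricts the opponents to the policies that they actually use:

$$V_{ODMM}=\max_{\boldsymbol\eta\in\Delta(A)}\ \min_{1\le t\le T}V(\boldsymbol\eta,\boldsymbol\rho^t).$$

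Minimizing over the entire infinite sequence of policies, or over all of $\Delta(B)$, can only lower this value. The next theorem therefore covers those benchmarks too.

**Theorem 3** *Let $\epsilon>\gamma r$ and $T_0=C^2/(\epsilon-\gamma r)^2$. For each $T\ge T_0$, a NoRA learner facing arbitrary, possibly adaptive, opponents has $\bar x_T\ge V_{ODMM}-\epsilon$ with probability at least $1-\delta$.*

**Proof :** For every $\boldsymbol\eta\in\Delta(A)$,

$$v_T\ \ge\ \frac1T\sum_tV(\boldsymbol\eta,\boldsymbol\rho^t)\ \ge\ \min_{t\le T}V(\boldsymbol\eta,\boldsymbol\rho^t).$$

Hence $v_T\ge V_{ODMM}$. Now apply (4), whose derivation did not use stationarity. ∎

The original Theorem 3 assumes $\epsilon>3\gamma r$. On that range $T_0\le9C^2/(4\epsilon^2)$, which is the required polynomial bound. Against adaptive opponents the maximizing $\boldsymbol\eta$ depends on the run. This causes no difficulty, since $v_T\ge V_{ODMM}$ holds on every run.

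## Conclusion

The three NoRA guarantees are instances of inequality (3): with high probability, the learner earns a fraction $1-\gamma$ of the hindsight value, up to an error of order $1/\sqrt T$. That inequality follows from a product of mean one, Markov's inequality and a tangent bound on the logarithm. The stationary and arbitrary cases hold at their full stated strength and beyond. The converging case holds once the cost of exploration is restored to its hypothesis, and our example shows that no analysis can remove this cost while $\gamma$ is fixed.
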